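\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath, amssymb, amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathsf{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tsp}{\mathsf{T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}
\title{What Can Be Learned About the Relevance of Principal Components}
\author{Claude}
\date{Autonomous unpublished manuscript}
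\maketitle

\begin{abstract}\noindent
We determine what a Gaussian sample can reveal about the dependence of a response on the population principal components when the eigenvectors are unknown and the number of predictors ($p$) is proportional to the number of observations ($n$). The answer is governed by an explicit region of the complex plane. Two regressions can be told apart if some bounded analytic function on a slightly larger region separates them by much more than $n^{-1/2}$. They cannot be told apart if all such functions on a slightly smaller region separate them by much less. This holds for every limiting spectrum with compact support in $(0,\infty)$. When the spectrum fills an interval inside the region, we obtain two exact consequences. First, the hypothesis that at most $k$ components are relevant has a sharp testing threshold at $k=\log n/(4\log\varrho)$, where $\log\varrho$ is a conformal modulus. Above the threshold, every regression is indistinguishable from one that satisfies the hypothesis. Second, when $p/n$ has a limit greater than one, the minimax rate for the explained variance is $n^{-\alpha/2+o(1)}$, where $\alpha\in(0,1)$ is a hitting probability of planar Brownian motion.
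\end{abstract}

\section{Introduction}

Principal components regression rests on the premise that a response depends on only a few principal components of the predictors. The premise can fail \citep{Jolliffe1982,Cook2007}, and modern methods therefore consult the response when choosing components. Partial least squares and predictor envelopes allow the relevant components to be any $k$ of the $p$ \citep{Helland1990,Cook2013}. The targeted method of \citet{Ekvall2020} takes them to be the leading $k$ of a spiked covariance matrix and maximizes a joint likelihood. Ekvall proves consistency for known $k$ when $p/n\to0$, selects $k$ by information criteria, and closes by suggesting that one fit many components and let a penalty find the relevant ones. All of this presumes the data can tell which population components matter, and how many. We determine to what extent they can when $p$ and $n$ are comparable.

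To state the problem, let $(Y_i,X_i)\in\R\times\R^p$, $i=1,\dots,n$, be independent with
\begin{equation}\label{eq:model}
 X_i\sim\mathcal N(0,\Sigma_X),\qquad Y_i\mid X_i\sim\mathcal N(\beta^\tsp X_i,\sigma^2),\qquad \Sigma_X=U\Lambda U^\tsp,\qquad \beta=U\gamma,
\end{equation}
where $U=[u_1,\dots,u_p]$ is orthogonal and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$. We normalize $Y_i$ to have unit variance. The dependence of the response on the components is recorded by the \emph{relevance measure}
\[
 \nu=\sum_{j=1}^p\cov(Y_i,u_j^\tsp X_i)^2\,\delta_{\lambda_j}=\sum_{j=1}^p\lambda_j^2\gamma_j^2\,\delta_{\lambda_j}.
\]
The number of atoms of $\nu$ is the least number of eigenvectors of $\Sigma_X$ whose span contains $\beta$. We call it the number of relevant components; it is also the dimension of the predictor envelope. The explained variance is $R^2=\int\lambda^{-1}\dd\nu$, and the part explained by components with variance above $\lambda_0$ is the same integral over $(\lambda_0,\infty)$.

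Suppose $p/n\to c$ and the empirical distribution of the $\lambda_j$ tends to $F$. Our main result, Theorem \ref{thm:main}, bounds the statistical distance between two relevance measures from both sides by $\sqrt n$ times the dual of a supremum norm on analytic functions. The domain of those functions is, up to an arbitrarily small change,
\begin{equation}\label{eq:shadow}
 \cD=\{\zeta\in\mathbb C:h(\zeta)>1\},\qquad h(\zeta)=c\int\frac{\lambda^2}{|\lambda-\zeta|^2}\dd F(\lambda).
\end{equation}
We call $\cD$ the \emph{shadow} of the spectrum. The theorem turns questions of testing and estimation into questions of approximation theory that have exact answers. In particular, if the eigenvalues fill an interval inside $\cD$, then a regression in which all $p$ components matter cannot be distinguished from one in which $O(\log n)$ do, and we find the best constant (Theorem \ref{thm:k}). We also find the minimax exponent for $\int f\dd\nu$ for every Lipschitz $f$ (Theorem \ref{thm:rate}).

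Several lines of work are related. For fixed $p$, the envelope dimension can be selected consistently \citep{Zhang2018}. In the proportional regime, \citet{Green2024} compute the risk of principal components regression in terms of a measure equivalent to $\nu$. The inequality $h<1$ is familiar in random matrix theory, where it locates the support of the sample spectrum and the spikes that separate from it \citep{Silverstein1995,Bai2012}; \citet{Biane1997} studies the additive analogue of $\cD$. Resolvent methods yield estimators and central limit theorems for quadratic forms \citep{Bai2007,Mestre2008}, so the positive half of Theorem \ref{thm:main} is in line with what is known. Such results concern particular statistics, however. Our main contribution is the converse: no statistic can see into the shadow. \citet{Onatski2013} prove a result of that type for detecting one spike when the covariance matrix is otherwise spherical.

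The closest work is that of \citet{Kong2018}. The explained variance can be estimated at rate $n^{-1/2}$ if $\Sigma_X$ is known \citep{Dicker2014,Verzelen2018} or $c<1$. For unknown $\Sigma_X$, Kong and Valiant combine unbiased estimators of the moments of $\nu$ with polynomial approximation, and they prove lower bounds for the worst case over $\Sigma_X$. When $p\asymp n$, their upper bound is of the form $\exp(-C\log n/\log\log n)$. We use a symmetrized version of their estimators. \citet{Lu2026} gives matching bounds for a linear functional of $\beta$ in the proportional regime, again for a class of covariance matrices, with a lower bound built from low-rank perturbations of the identity. Our lower bounds hold at each given spectrum, even if it is known to the statistician. In deriving the consequences of Theorem \ref{thm:main} we draw on the duality between moment matching and approximation \citep[e.g.][]{Cai2011}, whose complex-analytic form is used by \citet{Polyanskiy2017}. The role of a conformal modulus in approximation by measures with few atoms goes back to \citet{Gonchar1978}.

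\section{Asymptotic properties}

\subsection{Distinguishing two regressions}

Throughout, $p/n\to c\in(0,\infty)$, the eigenvalues lie in a fixed compact set $\cS\subset(0,\infty)$, and their empirical distribution converges weakly to $F$. Dependence on $n$ is mostly left out of the notation. Fix $\sigma_0^2\in(0,1)$, and let $\cP_n$ be the set of regressions \eqref{eq:model} with the given $\Lambda$, unit response variance, and $\sigma^2\ge\sigma_0^2$. The matrix $U$ is unrestricted. Constants $C$ do not depend on $n$ or on the member of $\cP_n$. All proofs are in Appendix \ref{app}.

Let $X\in\R^{n\times p}$ and $Y\in\R^n$ hold the observations. A statistic is \emph{invariant} if it is unchanged when $X$ is replaced by $XO$ with $O$ orthogonal; equivalently, it is a function of $(XX^\tsp,Y)$. Fitted values and information criteria from principal components regression, its targeted version, partial least squares, and envelopes are invariant, provided the predictors are not individually rescaled. Within $\cP_n$, the law of $(XX^\tsp,Y)$ depends only on $\nu$, and we denote it by $\pr_\nu$.

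Nothing is lost by working with $\pr_\nu$ when $U$ is unknown. For any test $\phi$, the Haar average $\int\phi(XO,Y)\dd O$ is invariant, and its power is that of $\phi$ averaged over $U$. Thus the total variation distance $\TV(\pr_\nu,\pr_{\tilde\nu})$ is also the distance between the laws of the full data when $U$ is uniformly distributed.

\begin{definition}
For an open set $G\subset\mathbb C$ and a finite signed measure $\mu$ concentrated on $G$, let
\[
 \|\mu\|_G=\sup\left\{\left|\int f\dd\mu\right|: f\text{ is analytic on }G,\ \sup_G|f|\le1\right\}.
\]
\end{definition}

The norm decreases as $G$ grows. The shadow $\cD$ in \eqref{eq:shadow} is bounded, and it is open by Fatou's lemma. We write $\overline{\cD}$ for its closure.

\begin{theorem}\label{thm:main}
Let $G\subset\mathbb C$ be open. There is a $C<\infty$ such that the following hold for all large $n$ and all relevance measures $\nu$ and $\tilde\nu$ of regressions in $\cP_n$.

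(a) If $\overline G\subset\cD$ and $\nu-\tilde\nu$ is concentrated on $G$, then
\[
 \TV(\pr_\nu,\pr_{\tilde\nu})\le C\sqrt n\,\|\nu-\tilde\nu\|_G+C/n.
\]

(b) If $G\supset\overline{\cD}\cup\cS$, then for every bounded analytic $f$ on $G$ there is an invariant estimator $\hat\theta_f$, not depending on $\nu$, with $\E|\hat\theta_f-\int f\dd\nu|^2\le Cn^{-1}\sup_G|f|^2$. Consequently,
\[
 \TV(\pr_\nu,\pr_{\tilde\nu})\ge1-\frac{C}{n\|\nu-\tilde\nu\|_G^2}.
\]
\end{theorem}

To get some intuition, consider a spiked covariance matrix whose eigenvalues, apart from $o(n)$ of them, equal $\tau$. Then $F=\delta_\tau$ and $\cD$ is the disc with center $\tau$ and radius $\tau\sqrt c$. Its right endpoint is the threshold of \citet{Baik2005} at which a spike becomes visible in the sample spectrum. Theorem \ref{thm:main} shows that the whole boundary of $\cD$, including its non-real part, is an information-theoretic barrier, and that this is so for every $F$. Another useful observation is that $h(0)=c$. The pole of $1/\lambda$ therefore enters the shadow exactly when $c$ exceeds one.

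The difficulty in (a) is that the likelihood of $(XX^\tsp,Y)$ is an integral over the orthogonal group with no tractable form for general $\Lambda$. Our proof avoids the likelihood. We first show that nearly all of the $\gamma_j$ can be made zero with a negligible change in $\pr_\nu$. The corresponding components are then independent of the response, and multiplying a score function by a centered outer product of one of them has a simple effect on the characteristic function. This lets us carry out Newton interpolation, with irrelevant eigenvalues as nodes, on the score itself. Averaging over the nodes reduces the variance. With the best weights, each further node multiplies the variance of the remainder at $\zeta$ by about $1/h(\zeta)$, which is less than one precisely on $\cD$.

\subsection{The number of relevant components}

For the remaining results we assume that the eigenvalues fill an interval inside the shadow:
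\begin{equation}\label{eq:fill}
 \cS=[\lambda_-,\lambda_+]\subset\cD,\qquad \lambda_-<\lambda_+,\qquad \sup_{\lambda\in\cS}\min_j|\lambda-\lambda_j|=o(n^{-1/2}).
\end{equation}
If $F$ has a density bounded away from zero on $\cS$, then $h=\infty$ on $\cS$, so the inclusion holds for every $c$. The last condition then holds if the eigenvalues are equally spaced quantiles of $F$, and almost surely if they are independent draws from $F$.

For $\rho>1$, let $\cE_\rho$ be the open region bounded by the ellipse with foci $\pm1$ whose semi-axes sum to $\rho$.

\begin{lemma}\label{lem:conf}
Under \eqref{eq:fill}, there are a unique $\varrho>1$ and a unique conformal map $\chi$ of $\cD$ onto $\cE_\varrho$ that takes $\cS$ increasingly onto $[-1,1]$. Let $\cD_+$, $\varrho_+$, and $\chi_+$ be defined in the same way with $c_+>c$ in place of $c$. Then $\cD_+\supset\overline{\cD}$ and, as $c_+\downarrow c$, $\varrho_+\downarrow\varrho$ and $\chi_+^{-1}\to\chi^{-1}$ locally uniformly on $\cE_\varrho$.
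\end{lemma}

Thus $\cD\setminus\cS$ is conformally equivalent to the annulus with radii $1$ and $\varrho$, and $\log\varrho$ is its modulus. Call a regression \emph{diffuse} if $\nu$ gives mass at least $(\log n)^{-4}$ to every subinterval of $\cS$ of length $(\log n)^{-3}$. In the two examples above, a regression with equal $|\gamma_j|$ and a fixed $R^2>0$ is diffuse for large $n$.

\begin{theorem}\label{thm:k}
Suppose \eqref{eq:fill} holds, fix $\epsilon\in(0,1)$, and let
\[
 k_n=\frac{\log n}{4\log\varrho}.
\]

(a) If $k\ge(1+\epsilon)k_n$, then for every regression in $\cP_n$ there is another, with the same $\Sigma_X$ and $\sigma^2$ and at most $k$ relevant components, such that $\TV(\pr_\nu,\pr_{\tilde\nu})=o(1)$ uniformly over $\cP_n$.

(b) If $1\le k\le(1-\epsilon)k_n$, then there is an invariant test of the hypothesis that at most $k$ components are relevant whose size over $\cP_n$ tends to zero and whose power tends to one uniformly over the diffuse regressions in $\cP_n$.
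\end{theorem}

Part (a) applies to every alternative, not only a least favorable one. Above the threshold, an invariant test has asymptotic power no greater than its size throughout $\cP_n$. The same is true of an arbitrary test once its power is averaged over $U$. In particular, an invariant selector that with high probability does not overestimate the number of relevant components must with high probability report at most $(1+o(1))k_n$, even when all $p$ are relevant.

The constant has a closed form for spiked covariance matrices. Suppose $F=\delta_\tau$ and $o(n)$ spikes fill $[\tau,\lambda_+]$ as in \eqref{eq:fill}, with $s=(\lambda_+-\tau)/(\tau\sqrt c)<1$. Then $\cD\setminus\cS$ is a Gr\"otzsch ring \citep[Chapter II]{Lehto1973}, and
\[
 k_n=\frac{\mathsf K(s)}{2\pi\,\mathsf K(\sqrt{1-s^2})}\log n,
\]
where $\mathsf K(s)$ is the complete elliptic integral of the first kind with modulus $s$.

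\subsection{Rates of estimation}

For a real Lipschitz function $f$ on $\cS$, define the minimax error
\[
 \cR_n(f)=\inf_{\hat\theta}\sup_{\cP_n}\left\{\E\left(\hat\theta-\int f\dd\nu\right)^2\right\}^{1/2},
\]
where the infimum is over all estimators, invariant or not. Let $\alpha(f)$ be the supremum of the $\alpha\in(0,1]$ for which $f$ extends analytically to $\chi^{-1}(\cE_{\varrho^\alpha})$, with $\alpha(f)=0$ if there is none. This number measures how far into the shadow $f$ can be continued.

\begin{theorem}\label{thm:rate}
If \eqref{eq:fill} holds and $f$ is Lipschitz and not identically zero, then
\[
 \limsup_{n\to\infty}\frac{\log\cR_n(f)}{\log n}=-\frac{\alpha(f)}2 .
\]
\end{theorem}

Hence the rate $n^{-1/2}$ is attainable only if $f$ continues analytically to $\cD$, and by Theorem \ref{thm:main} it is attainable if $f$ continues to a neighborhood of $\overline{\cD}$. At the other extreme, a nonzero $f$ that vanishes on a subinterval has $\alpha(f)=0$. The variance explained by the leading components therefore cannot be estimated at any polynomial rate when the cutoff is inside $\cS$, however smoothly it is tapered. The total explained variance lies between these extremes.

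\begin{corollary}\label{cor:R2}
Under \eqref{eq:fill}, the minimax error for estimating $R^2$ is $n^{-\alpha/2+o(1)}$. If $c\le1$, then $\alpha=1$. If $c>1$, then $\alpha\in(0,1)$ is the probability that a planar Brownian motion started at the origin leaves $\cD$ before it hits $\cS$.
\end{corollary}

The lower bounds allow the estimator to know $\Lambda$ exactly, whereas the estimators attaining the exponents use only $c$, $F$, and $\cS$. The loss of the rate $n^{-1/2}$ when $c>1$ is thus due to the unknown eigenvectors alone.

\section{Final remarks}

When $p$ is comparable to $n$ and the eigenvalues fill an interval, a good fit of a model with a few relevant components is weak evidence that few are relevant. Beyond $k_n$ components it is asymptotically no evidence. Such models may still predict well, and spikes outside the shadow can still be examined individually. Inside the shadow, a method that selects components is estimating a few moments of $\nu$ in the coordinate $\chi$, and the selected components are best read as quadrature nodes.

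Part (a) of Theorem \ref{thm:main} is inherited by any model obtained from $(XX^\tsp,Y)$ by further randomization. Examples are probit regression, and the serially dependent or elliptical observations obtained by multiplying $[Y,X]$ on the left by an independent matrix. We have not treated general non-normal predictors, several responses, or the computational cost of the estimators. Nor do the results describe the boundary of $\cD$ itself, which would be needed to identify the $n^{o(1)}$ factors and the efficient asymptotic variances.

\appendix
\section{Technical details}\label{app}

We begin with the characteristic function of $\pr_\nu$. With $b_j=\sqrt{\lambda_j}\gamma_j$ and independent $g_0,\dots,g_p\sim\mathcal N(0,I_n)$, we can write
\[
 XX^\tsp=\sum_{j=1}^p\lambda_jg_jg_j^\tsp,\qquad Y=\sigma g_0+\sum_{j=1}^pb_jg_j .
\]
For a real symmetric $n\times n$ matrix $\Theta$, $t\in\R^n$, and real $\lambda$, let
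\[
 e=\exp\{\ii\tr(\Theta XX^\tsp)/2+\ii t^\tsp Y\},\qquad W(\lambda)=(I_n-\ii\lambda\Theta)^{-1},\qquad S(\lambda)=\ii\Theta W(\lambda).
\]
The matrices $W(\lambda)$ and $S(\lambda)$ are symmetric, they all commute, and $W(\lambda)=I_n+\lambda S(\lambda)$. The variable $e$ is a product of independent factors, one for each $g_j$. Gaussian integration and $\sigma^2+\sum_jb_j^2=1$ give
\begin{align}
 \varphi=\E(e)&=\prod_j|W(\lambda_j)|^{1/2}\exp\Big\{-\tfrac12\sigma^2\|t\|^2-\tfrac12\sum_jb_j^2\,t^\tsp W(\lambda_j)t\Big\}\label{eq:cf1}\\
 &=\prod_j|W(\lambda_j)|^{1/2}\exp\Big\{-\tfrac12\|t\|^2-\tfrac12\int t^\tsp S(\lambda)t\dd\nu(\lambda)\Big\},\label{eq:cf2}
\end{align}
where $|W|$ is the determinant. In particular, the law depends on $\gamma$ only through $\nu$. The same integration shows, for $j\ge1$,
\begin{equation}\label{eq:tilt}
\begin{aligned}
 \E(g_0e)&=\ii\sigma t\,\varphi, &\E\{(g_0g_0^\tsp-I_n)e\}&=-\sigma^2tt^\tsp\varphi,\\
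 \E(g_je)&=\ii b_jW(\lambda_j)t\,\varphi, &\qquad\E\{(g_jg_j^\tsp-I_n)e\}&=\lambda_jS(\lambda_j)\varphi\quad\text{if }b_j=0.
\end{aligned}
\end{equation}
By independence, for a product of such terms with distinct indices the factors in front of $\varphi$ multiply.

The next lemma is used in both halves of Theorem \ref{thm:main}. For a sequence $j=(j_0,\dots,j_\ell)$ in which the value $v$ occurs $d_v$ times, let
\[
 \omega(j)=\prod_v(2d_v-1)!!=\prod_{u=0}^\ell\big(1+2\,\#\{u'<u:j_{u'}=j_u\}\big).
\]
Summing over the last index first shows that, for nonnegative $q_v$,
\begin{equation}\label{eq:urn}
 \sum_j\omega(j)\prod_{u=0}^\ell q_{j_u}\le\Big(\sum_vq_v+2\ell\max_vq_v\Big)^{\ell+1}.
\end{equation}

\begin{lemma}\label{lem:walk}
Let $H_1,\dots,H_m$ be independent copies of $gg^\tsp-I_d$, $g\sim\mathcal N(0,I_d)$, and let $A$ be a complex function on $\{1,\dots,d\}^{\ell+1}$, $\ell\ge1$. For a tuple $a=(a_1,\dots,a_\ell)$ of distinct indices put $Z_a=\sum_jA(j)\prod_{u=1}^\ell(H_{a_u})_{j_{u-1}j_u}$. If the complex weights $w_a$ are unchanged by permutations of $a$, then
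\[
 \E\Big|\sum_aw_aZ_a\Big|^2\le2\ell\sum_a|w_a|^2\sum_j\omega(j)|A(j)|^2 .
\]
\end{lemma}

\begin{proof}
We have $\E(Z_a\overline Z_{a'})=0$ unless $a'$ is a permutation of $a$. The entries of $H_1$ in positions $(x,y)$ and $(x',y')$ have covariance $\delta_{xx'}\delta_{yy'}+\delta_{xy'}\delta_{yx'}$. Regard $j$ as a walk with $\ell$ labelled steps, and let $\kappa(j,j')$ be the number of ways to order and orient those steps so as to obtain the walk $j'$, where a loop has two orientations. Since $\kappa$ is symmetric, for fixed $a$,
\[
 \sum_{a'}|\E(Z_a\overline Z_{a'})|\le\sum_{j,j'}\kappa(j,j')|A(j)A(j')|\le\sum_j|A(j)|^2\sum_{j'}\kappa(j,j').
\]
The inner sum is the number of oriented Euler trails in the multigraph formed by the steps of $j$. Such a trail is determined by its first half-edge, for which there are at most $2\ell$ choices, and by the way it pairs the half-edges at each vertex. If $j_0=j_\ell$, the trail is closed and we pair its last half-edge with its first. Otherwise one half-edge is left unpaired at each of $j_0$ and $j_\ell$. In either case there are at most $2d_v$ half-edges at $v$ and at most $(2d_v-1)!!$ pairings. The inner sum is therefore at most $2\ell\,\omega(j)$.
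\end{proof}

We next show that most coefficients can be removed. Divide the real line into half-open \emph{cells} of length $\delta=n^{-2/3}$.

\begin{lemma}\label{lem:thin}
The coefficients of any regression in $\cP_n$ can be modified, in each cell by a rule that uses only the coefficients in that cell, so that (i) each cell has at most $12$ indices $j$ with $\gamma_j\ne0$; (ii) the sums of $\gamma_j^2\lambda_j^d$ over each cell are unchanged for $d=0,\dots,11$; and (iii) $\pr_\nu$ changes by at most $C/n$ in total variation.
\end{lemma}

\begin{proof}
Suppose a cell has a set $J$ of $13$ indices with nonzero coefficients. The vectors $(1,\lambda_j,\dots,\lambda_j^{11})$, $j\in J$, are linearly dependent. Move $(\gamma_j^2)_{j\in J}$ along a dependence until one entry is zero, and call the new coefficients $\tilde\gamma$. This preserves (ii) and hence $\sigma^2$. At most $p$ such steps give (i), so it suffices to show that one step changes the law by at most $Cn^{-2}$.

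Let $\lambda_*$ be one of the $\lambda_j$, $j\in J$. For $j\in J$ put $\lambda_j(\zeta)=\lambda_*+\zeta(\lambda_j-\lambda_*)$, where $\zeta$ is complex and $|\zeta|\le\zeta_0=\lambda_*/(\delta\sqrt{n+1})$. The centered normal density with complex variance $v$, $\operatorname{Re}v>0$, has $L^1$ norm $(\cos\arg v)^{-1/2}$. For $v=\lambda_j(\zeta)$ this is at most $(1+1/n)^{1/4}$. Thus the density of $XU$, with $\lambda_j(\zeta)$ in place of $\lambda_j$ for $j\in J$, is an analytic $L^1$-valued function of $\zeta$ with norm at most $\exp(13/4)$.

Map this complex density to a measure for $(XX^\tsp,Y)$, once with $Y=XU\gamma+\sigma g_0$ and once with $Y=XU\tilde\gamma+\sigma g_0$, and let $\Delta(\zeta)$ be the difference. Then $\Delta$ is analytic and bounded by $2\exp(13/4)$ in total variation norm. For small real $\zeta$, \eqref{eq:cf1} shows that the ratio of the two characteristic functions is
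\[
 \exp\Big\{-\tfrac12\sum_{j\in J}(\gamma_j^2-\tilde\gamma_j^2)\,\lambda_j(\zeta)\,t^\tsp W(\lambda_j(\zeta))\,t\Big\}.
\]
The coefficient of $\zeta^d$ in the exponent is a multiple of $\sum_{j\in J}(\gamma_j^2-\tilde\gamma_j^2)(\lambda_j-\lambda_*)^d$, which is zero for $d\le11$. The Taylor coefficients of $\Delta$ of order at most $11$ therefore have zero Fourier transform, and so they vanish. By Schwarz's lemma, the norm of $\Delta(1)$ is at most $2\exp(13/4)\zeta_0^{-12}\le Cn^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
\emph{Step 1: reduction to few relevant components.} Since the law depends only on the relevance measure, we may assume $\gamma_j=\tilde\gamma_j$ whenever $\lambda_j\notin G$. Apply Lemma \ref{lem:thin} to both regressions, which costs $C/n$. Let $\nu_j$ and $\tilde\nu_j$ be the resulting values of $\lambda_j^2\gamma_j^2$ and $\lambda_j^2\tilde\gamma_j^2$, and put
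\[
 \mu_j=\tilde\nu_j-\nu_j,\qquad m(\zeta)=\sum_j\frac{\mu_j}{\zeta-\lambda_j},\qquad \cZ=\{j:\nu_j=\tilde\nu_j=0\}.
\]
Then $\sum_j|\mu_j|\le C$, the set $\cZ$ omits only $O(n^{2/3})$ indices, and $\mu_j=0$ in cells that do not meet $G$.

Fix a compact $E\subset\cD$ whose interior contains $\overline G$. For large $n$, $\mu_j\ne0$ implies $\lambda_j\in E$. For $\zeta\notin E$, the function $1/(\zeta-\lambda)$ is analytic and bounded by $C$ on $G$. By Lemma \ref{lem:thin}(ii) and a Taylor expansion of $\lambda^2/(\zeta-\lambda)$ in each cell that meets $G$, the modification changed $m(\zeta)$ by at most $C\delta^{12}$. Hence
\begin{equation}\label{eq:m}
 \sup_{\zeta\notin E}|m(\zeta)|\le C\|\nu-\tilde\nu\|_G+Cn^{-8}.
\end{equation}

\emph{Step 2: random interpolation nodes.} For $\zeta_*\in E$, monotone convergence gives an $\eta>0$ such that $q(\lambda)=\lambda^2/(|\zeta_*-\lambda|+\eta)^2$ satisfies $c\int q\dd F>1$. Let $\pi$ be the probability distribution on $\cZ$ with $\pi(z)$ proportional to $q(\lambda_z)$. For $|\zeta-\zeta_*|<\eta$ and large $n$,
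\begin{equation}\label{eq:weights}
 \max_z\pi(z)\le\frac Cn,\qquad n\sum_{z\in\cZ}\pi(z)^2\frac{|\zeta-\lambda_z|^2}{\lambda_z^2}\le\frac n{\sum_{z\in\cZ}q(\lambda_z)}\le\vartheta^2,
\end{equation}
with a constant $\vartheta<1$. Finitely many of these discs cover $E$, so one $C$ and one $\vartheta$ serve for all. Fix $s>0$ so that every closed square of side $s$ that meets $E$ lies in one of the discs.

Take a square grid of side $s$ in which the real axis is midway between two horizontal lines. Shift it horizontally so that every vertical line is at distance at least $s/(4p)$ from every eigenvalue. Then $|m|\le Cn$ on the grid lines. Let $\mathcal Q$ be the set of closed grid squares that meet $E$; their number is bounded. Each $Q\in\mathcal Q$ has a distribution $\pi_Q$ for which \eqref{eq:weights} holds throughout $Q$.

Choose an integer $L=O(\log n)$ with $\sqrt L\,\vartheta^L\le n^{-3}$. For each $Q$ draw $L$ indices from $\pi_Q$, all draws being independent, and condition on the event that all indices, over all squares, are distinct. That event has probability $1-O(L^2/n)\ge1/2$. Write $\langle\cdot\rangle$ for the conditional expectation over the indices. If $a_1,\dots,a_L$ are the indices drawn for $Q$, define the matrix polynomials
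\[
 N_Q(\zeta)=\sum_{\ell=0}^{L-1}S(\lambda_{a_{\ell+1}})\prod_{u=1}^{\ell}(\zeta-\lambda_{a_u})S(\lambda_{a_u}),\qquad
 \Pi_Q(\zeta)=\prod_{u=1}^L(\zeta-\lambda_{a_u})S(\lambda_{a_u}).
\]
Iterating $S(\lambda)=S(\lambda_a)+(\lambda-\lambda_a)S(\lambda_a)S(\lambda)$ gives the first identity in
\begin{equation}\label{eq:newton}
 S=N_Q+\Pi_QS,\qquad N_Q-N_{Q'}=\Pi_{Q'}N_Q-\Pi_QN_{Q'},
\end{equation}
for real arguments. The second follows on substituting $N_Q=(I_n-\Pi_Q)S$. Being an identity between polynomials, it holds for complex arguments too.

\emph{Step 3: representation by random matrices.} Let $e_\cZ=\exp(\ii\sum_{z\in\cZ}\lambda_zg_z^\tsp\Theta g_z/2)$. Say a matrix function $A=A(\Theta)$ has \emph{cost} at most $B$ if there is a complex random matrix $\hat A$, a function of $(g_z)_{z\in\cZ}$ alone, such that
\[
 \E(\hat Ae_\cZ)=A(\Theta)\E(e_\cZ)\ \text{ for all }\Theta,\qquad \E\|\hat A\|_F^2\le nB^2 .
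\]
By Minkowski's inequality, costs are subadditive under sums and integrals.

Consider any $\ell\le2L$ of the draws in Step 2, say $a_1,\dots,a_\ell$, made from $\pi_1,\dots,\pi_\ell$, and any complex functions $\phi_u$. We claim that $\langle\prod_u\phi_u(\lambda_{a_u})S(\lambda_{a_u})\rangle$ has cost at most
\begin{equation}\label{eq:cost}
 4\sqrt\ell\,\prod_{u=1}^\ell\Big\{n\sum_{z\in\cZ}\pi_u(z)^2\frac{|\phi_u(\lambda_z)|^2}{\lambda_z^2}\Big\}^{1/2}.
\end{equation}
Indeed, the average equals $\sum_aw_a\prod_u\lambda_{a_u}S(\lambda_{a_u})$, where the sum is over tuples of distinct elements of $\cZ$ and $|w_a|\le2\prod_u\pi_u(a_u)|\phi_u(\lambda_{a_u})|/\lambda_{a_u}$. The matrices commute, so we may symmetrize $w$, which does not increase $\sum_a|w_a|^2$. With $H_z=g_zg_z^\tsp-I_n$, \eqref{eq:tilt} shows that $\hat A=\sum_aw_aH_{a_1}\cdots H_{a_\ell}$ is a representative. Apply Lemma \ref{lem:walk} to each entry of $\hat A$, sum over the entries, and use \eqref{eq:urn} to get
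\[
 \E\|\hat A\|_F^2\le2\ell(n+2\ell)^{\ell+1}\sum_a|w_a|^2\le4\ell n^{\ell+1}\sum_a|w_a|^2 .
\]
This proves the claim.

By \eqref{eq:weights}, a factor in \eqref{eq:cost} is at most $C$ when $\phi_u=1$. It is at most $\vartheta$ when $\phi_u(\lambda)=\zeta-\lambda$ and $\zeta$ is in the square for which $a_u$ was drawn. Thus, for $\zeta\in Q$, $\langle N_Q(\zeta)\rangle$ has cost at most $C\sum_\ell\sqrt{\ell+1}\,\vartheta^\ell\le C$, and $\langle\Pi_Q(\zeta)\rangle$ has cost at most $Cn^{-3}$. For $\zeta\in Q\cap Q'$, the second identity in \eqref{eq:newton} shows that $\langle N_Q(\zeta)-N_{Q'}(\zeta)\rangle$ has cost at most $Cn^{-3}$.

From now on, sums over $j$ are over the indices with $\mu_j\ne0$. Let $Q(j)$ be the square that contains $\lambda_j$. The first identity in \eqref{eq:newton} and $\lambda S(\lambda)=W(\lambda)-I_n$ give
\begin{equation}\label{eq:split}
 \sum_j\mu_jS(\lambda_j)=A_0+\sum_j\mu_jW(\lambda_j)A_j,
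\end{equation}
where $A_j=\langle\Pi_{Q(j)}(\lambda_j)\rangle/\lambda_j$ and $A_0=\sum_j\mu_j\{\langle N_{Q(j)}(\lambda_j)\rangle-A_j\}$. Each $A_j$, $j\ge1$, has cost at most $Cn^{-3}$. By the residue theorem,
\[
 \sum_j\mu_j\langle N_{Q(j)}(\lambda_j)\rangle=\sum_{Q\in\mathcal Q}\frac1{2\pi\ii}\oint_{\partial Q}m(\zeta)\langle N_Q(\zeta)\rangle\dd\zeta .
\]
An edge shared by two members of $\mathcal Q$ contributes an integral of $m\langle N_Q-N_{Q'}\rangle$, which has cost at most $Cn^{-2}$. Every other edge is disjoint from $E$, so \eqref{eq:m} applies on it. Hence $A_0$ has cost at most $C\|\nu-\tilde\nu\|_G+Cn^{-2}$.

\emph{Step 4: interpolation between the regressions.} For $x\in[0,1]$, consider the regression with $b_j(x)=\{(\nu_j+x\mu_j)/\lambda_j\}^{1/2}$ and unit response variance. Its error variance $\sigma_x^2$ is linear in $x$, and so is at least $\sigma_0^2$. Let $Y_x$, $e_x$, and $\varphi_x$ be the corresponding versions of $Y$, $e$, and $\varphi$. For $0<x<1$ define
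\[
 V_x=\frac{g_0^\tsp\hat A_0g_0-\tr(\hat A_0)}{2\sigma_x^2}+\sum_j\frac{\mu_j}{2\sigma_xb_j(x)}\,g_j^\tsp\hat A_jg_0 .
\]
The indices in the sum are not in $\cZ$ and have $b_j(x)>0$. By \eqref{eq:tilt}, \eqref{eq:split}, and \eqref{eq:cf2}, in that order,
\[
 \E(V_xe_x)=-\tfrac12\,t^\tsp\Big\{A_0+\sum_j\mu_jW(\lambda_j)A_j\Big\}t\;\varphi_x=-\tfrac12\sum_j\mu_j\,t^\tsp S(\lambda_j)t\;\varphi_x=\frac{\partial\varphi_x}{\partial x}.
\]
The variable $V_x$ does not depend on $(\Theta,t)$. We have $\E|g_0^\tsp\hat A_0g_0-\tr(\hat A_0)|^2\le2\E\|\hat A_0\|_F^2$ and $\E|g_j^\tsp\hat A_jg_0|^2=\E\|\hat A_j\|_F^2$. Also $\int_0^1|\mu_j|/\{2b_j(x)\}\dd x=\lambda_j|b_j(1)-b_j(0)|\le C$. Therefore
\[
 \int_0^1\E|V_x|\dd x\le C\sqrt n\,\big(\|\nu-\tilde\nu\|_G+n^{-2}+pn^{-3}\big).
\]
It follows that $\varphi_1-\varphi_0$ is the Fourier transform of the finite complex measure that gives a Borel set $\mathcal B$ the mass $\int_0^1\E[V_x1\{(XX^\tsp,Y_x)\in\mathcal B\}]\dd x$. By uniqueness of Fourier transforms, this measure is the difference of the two laws. The last display thus bounds their total variation distance, and adding the $C/n$ from Step 1 completes the proof.
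\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
The set $K_0=\overline{\cD}\cup\cS$ is mapped into itself when imaginary parts are multiplied by a number in $[-1,1]$. The same is true of its closed $\eta$-neighborhood $K$, which consequently has connected complement. Choose $\eta$ so that $K\subset G$. We use the following classical fact about such $K$ and $G$ \citep[Chapter IV]{Walsh1935}: there are $C$ and $\vartheta<1$ such that every analytic $f$ with $|f|\le1$ on $G$ is within $C\vartheta^d$, uniformly on $K$, of a polynomial of degree at most $d$. It therefore suffices to find, for a polynomial $f$ of degree at most $\sqrt n$ with $|f|\le1$ on $K$, an unbiased invariant estimator with variance at most $C/n$.

Let $\Gamma$ be a cycle in $K\setminus K_0$ that winds once around each point of $\cS$. On the complement of $K_0$, $h$ is at most one and has a strictly positive Laplacian, so $h<1$ there. Fix $\epsilon>0$ with $\max_\Gamma h<1-3\epsilon$. By weak convergence and equicontinuity, for large $n$,
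\begin{equation}\label{eq:Gamma}
 \max_{\zeta\in\Gamma}\sum_j\frac{\lambda_j^2}{|\zeta-\lambda_j|^2}\le(1-3\epsilon)n .
\end{equation}

Let $v$ and $v'$ be the averages of $X_iY_i$ over two disjoint sets of $\lceil\epsilon n\rceil$ observations, and let $n_0$ be the number of remaining observations. For $f(\lambda)=\lambda^d$, let $\hat\theta_f$ be the average of $v^\tsp X_{a_1}X_{a_1}^\tsp\cdots X_{a_d}X_{a_d}^\tsp v'$ over all tuples of distinct remaining observations, and extend the definition linearly in $f$. This estimator is invariant. With $\Sigma_{XY}=\Sigma_X\beta$, its mean is $\Sigma_{XY}^\tsp f(\Sigma_X)\Sigma_{XY}=\int f\dd\nu$.

By invariance we may take $U=I_p$. Then $X_iX_i^\tsp=\Lambda+\Lambda^{1/2}H_i\Lambda^{1/2}$ with $H_i$ as in Lemma \ref{lem:walk} for $d=p$. The divided difference of $\lambda^d$ at $\ell+1$ points is the sum of all monomials of degree $d-\ell$ in those points. Expanding the products thus gives
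\[
 \hat\theta_f=v^\tsp f(\Lambda)v'+\sum_{1\le\ell\le\sqrt n}\frac{(n_0-\ell)!}{n_0!}\sum_aZ_a ,
\]
where $a$ ranges over $\ell$-tuples of distinct remaining observations and $Z_a$ is as in Lemma \ref{lem:walk} with
\[
 A(j)=v_{j_0}v'_{j_\ell}\,f[\lambda_{j_0},\dots,\lambda_{j_\ell}]\prod_{u=1}^\ell(\lambda_{j_{u-1}}\lambda_{j_u})^{1/2}.
\]
The terms for different $\ell$, including the first term, are uncorrelated. The covariance matrix of $X_iY_i$ is $\Sigma_X+\Sigma_{XY}\Sigma_{XY}^\tsp$, which has bounded norm. Hence $\E\|v\|^2\le C$, and the first term has variance at most $C/n+Cp/n^2\le C/n$.

For the other terms, Cauchy's formula for divided differences gives
\[
 |f[\lambda_{j_0},\dots,\lambda_{j_\ell}]|^2\le C\int_\Gamma\prod_{u=0}^\ell|\zeta-\lambda_{j_u}|^{-2}\,|\mathrm d\zeta| .
\]
Moreover, $\omega(j)\le(2\ell+1)^2\omega(j_1,\dots,j_{\ell-1})$. Apply Lemma \ref{lem:walk} conditionally on $(v,v')$, and then use \eqref{eq:urn} and \eqref{eq:Gamma} for the inner indices. The $\ell$th term has second moment at most
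\[
 C\ell^3\,\frac{\{(1-3\epsilon)n+C\ell\}^{\ell-1}}{(n_0-\ell)^\ell}.
\]
Since $n_0/n\to1-2\epsilon$ and $\ell\le\sqrt n$, these bounds sum to at most $C/n$.

For the last assertion, choose $f$ with $|f|\le1$ on $G$ and $|\int f\dd(\nu-\tilde\nu)|\ge\|\nu-\tilde\nu\|_G/2$. Decide for the measure whose integral is nearer to $\hat\theta_f$, and apply Chebyshev's inequality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:conf}]
The function $h$ is symmetric about the real axis and strictly decreasing in $|\operatorname{Im}\zeta|$. On the real line it decreases with the distance from $\cS$ on either side. Thus $\cD\cap\R$ is an interval onto which $\cD$ retracts, and $\cD$ is simply connected. Let $\psi$ be its Riemann map onto the unit disc with $\psi(\lambda_-)=0$ and $\psi'(\lambda_-)>0$. Let $\psi_\rho$ be that of $\cE_\rho$, normalized in the same way at $-1$. By symmetry, both maps are real and increasing on the real line.

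By Schwarz's lemma and the Carath\'eodory kernel theorem \citep[Theorem 1.8]{Pommerenke1992}, $\psi_\rho(1)$ is continuous and strictly decreasing in $\rho$. It has limits $1$ and $0$, because the hyperbolic distance between the foci tends to $\infty$ as $\rho\downarrow1$ and to $0$ as $\rho\to\infty$. The conditions of the lemma are equivalent to $\psi_\varrho(1)=\psi(\lambda_+)$ and $\chi=\psi_\varrho^{-1}\circ\psi$, which gives existence and uniqueness.

Since $h$ is continuous off $\cS$, we have $h\ge1$ on $\overline{\cD}$, and so $\overline{\cD}\subset\cD_+$. As $c_+\downarrow c$, the domains $\cD_+$ decrease to $\{h\ge1\}$, whose interior is $\cD$ by the strict monotonicity of $h$. The kernel theorem gives locally uniform convergence of the Riemann maps and of their inverses, and the remaining claims follow.
\end{proof}

Let $T_d$ be the Chebyshev polynomials. We use the following facts \citep[Chapter 8]{Trefethen2013}. On $\cE_\rho$, $|T_d|\le\rho^d$. A function that is analytic and bounded by one on $\cE_\rho$ has $d$th Chebyshev coefficient at most $2\rho^{-d}$ in modulus. Conversely, a Lipschitz function on $[-1,1]$ whose coefficients are $O(\rho^{-d})$ extends analytically to $\cE_\rho$.

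For $1<\varrho_-<\varrho$ put $G_-=\chi^{-1}(\cE_{\varrho_-})$. Its closure lies in $\cD$. By \emph{rounding} a measure on $\cS$ we mean moving the mass at each point to a nearest eigenvalue. By \eqref{eq:fill}, rounding a measure of bounded mass changes the integral of a Lipschitz function by $o(n^{-1/2})$. By Cauchy's estimates, this holds uniformly over the functions that are analytic and bounded by one on $G_-$.

\begin{proof}[Proof of Theorem \ref{thm:k}]
(a) Choose $\varrho_-$ with $(1+\epsilon)\log\varrho_->\log\varrho$, so that $\varrho_-^{-2k}=o(n^{-1/2})$. The measure $\xi=\lambda^{-1}\nu$ has mass $R^2\le1$. Gaussian quadrature for the image of $\xi$ under $\chi$ gives a nonnegative measure $\xi'$ on $\cS$, with at most $k$ atoms, such that $\int\chi^d\dd\xi'=\int\chi^d\dd\xi$ for $0\le d<2k$. Round $\xi'$ to get $\tilde\xi$, and put $\tilde\nu=\lambda\tilde\xi$. This is the relevance measure of a regression with the same $\Sigma_X$ and $R^2$ and at most $k$ relevant components.

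If $f$ is analytic with $|f|\le1$ on $G_-$, then $\lambda f(\lambda)$ is within $C\varrho_-^{-2k}$ on $\cS$ of a polynomial in $\chi$ of degree less than $2k$. Hence $\|\nu-\tilde\nu\|_{G_-}\le C\varrho_-^{-2k}+o(n^{-1/2})=o(n^{-1/2})$, uniformly over $\cP_n$. Theorem \ref{thm:main}(a) gives the claim.

(b) By Lemma \ref{lem:conf} we can fix $c_+>c$ such that $\varrho_+^{2k}\le n^{1/2-\epsilon/4}$. Let $M$ be the matrix with entries $\int T_d(\chi_+)T_{d'}(\chi_+)\dd\nu$, $0\le d,d'\le k$. The integrands are bounded by $\varrho_+^{2k}$ on $\cD_+$. Theorem \ref{thm:main}(b) therefore gives, after taking real parts, a symmetric invariant estimator $\hat M$ with
\[
 \E\|\hat M-M\|_F^2\le C(k+1)^2n^{-\epsilon/2}.
\]
Reject when $\lambda_{\min}(\hat M)>n^{-\epsilon/8}$. If $\nu$ has at most $k$ atoms, then $\lambda_{\min}(M)=0$, so the size tends to zero.

Now let $\nu$ be diffuse, let $w\in\R^{k+1}$ be a unit vector, and put $q=\sum_dw_dT_d$. By orthogonality, $\max_{[-1,1]}q^2\ge1/2$. Markov's inequality $\max|q'|\le k^2\max|q|$ then shows that $q^2\ge1/8$ on an interval of length $1/(2k^2)$. For large $n$, its preimage under $\chi_+$ has length at least $(\log n)^{-3}$. Hence $w^\tsp Mw\ge(\log n)^{-4}/8$, and the power tends to one uniformly.
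\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
We start with the upper bound, which is trivial if $\alpha(f)=0$. Let $0<\alpha<\alpha(f)$. By Lemma \ref{lem:conf}, $f\circ\chi_+^{-1}$ is analytic and bounded on $\cE_{\varrho^\alpha}$ when $c_+$ is close to $c$. Let $q$ be its Chebyshev series truncated at degree $d=\lfloor\log n/(2\log\varrho_+)\rfloor$. Then $|f-q\circ\chi_+|\le C\varrho^{-\alpha d}$ on $\cS$, and
\[
 \sup_{\cD_+}|q\circ\chi_+|\le C\varrho_+^d\varrho^{-\alpha d}\le C\sqrt n\,\varrho^{-\alpha d}.
\]
Theorem \ref{thm:main}(b), applied to $q\circ\chi_+$, gives $\cR_n(f)\le C\varrho^{-\alpha d}$. Letting $c_+\downarrow c$ and then $\alpha\uparrow\alpha(f)$ shows that $\cR_n(f)\le n^{-\alpha(f)/2+o(1)}$.

For the lower bound we use Le Cam's two-point method with $U$ uniformly distributed: if $\TV(\pr_\nu,\pr_{\tilde\nu})\le1/2$, then $\cR_n(f)\ge|\int f\dd(\nu-\tilde\nu)|/4$. Every measure on the eigenvalues with mass at most $v=\lambda_-(1-\sigma_0^2)$ is the relevance measure of a member of $\cP_n$.

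First take two point masses at an eigenvalue where $|f|\ge\max_\cS|f|/2$, with masses that differ by a small multiple of $n^{-1/2}$. Theorem \ref{thm:main}(a) gives $\cR_n(f)\ge n^{-1/2}/C$. This settles the case $\alpha(f)=1$, with a limit in place of the upper limit.

Suppose $\alpha(f)<1$, and choose $\varrho_-\in(\varrho^{\alpha(f)},\varrho)$. For $d\ge1$, let $\nu^\pm$ be obtained by mapping the measures
\[
 v\,\frac{1\pm T_d(x)}{\pi\sqrt{1-x^2}}\dd x
\]
to $\cS$ by $\chi^{-1}$ and rounding. If $f_d$ is the $d$th Chebyshev coefficient of $f\circ\chi^{-1}$, then
\[
 \int f\dd(\nu^+-\nu^-)=vf_d+o(n^{-1/2}),\qquad \|\nu^+-\nu^-\|_{G_-}\le2v\varrho_-^{-d}+o(n^{-1/2}),
\]
uniformly in $d$. Let $d(n)$ be the least integer with $\varrho_-^{d(n)}\ge C_1\sqrt n$. If $C_1$ is large enough, Theorem \ref{thm:main}(a) gives
\begin{equation}\label{eq:lower}
 \cR_n(f)\ge v|f_{d(n)}|/4-o(n^{-1/2}).
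\end{equation}
The sequence $d(n)$ takes every large integer value, and $\limsup_d|f_d|^{1/d}=\varrho^{-\alpha(f)}$ by the facts on Chebyshev coefficients stated above. Since $\varrho^{\alpha(f)}<\varrho_-$, the first term in \eqref{eq:lower} dominates along a subsequence, and
\[
 \limsup_{n\to\infty}\frac{\log\cR_n(f)}{\log n}\ge-\frac{\alpha(f)\log\varrho}{2\log\varrho_-}.
\]
Letting $\varrho_-\uparrow\varrho$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:R2}]
Take $f(\lambda)=1/\lambda$. If $c\le1$, then $0\notin\cD$ and $\alpha(f)=1$, a case in which the preceding proof gives a limit.

If $c>1$, then $0\in\cD\setminus\cS$. The only singularity of $f\circ\chi^{-1}$ in $\cE_\varrho$ is a simple pole at $x_0=\chi(0)<-1$. Let $\varrho_0=|x_0|+(x_0^2-1)^{1/2}$, which lies in $(1,\varrho)$. The Chebyshev coefficients of $1/(x-x_0)$ of positive degree have modulus proportional to $\varrho_0^{-d}$, and those of the regular part decay at a faster geometric rate. Hence $|f_d|\asymp\varrho_0^{-d}$ and $\alpha=\alpha(f)=\log\varrho_0/\log\varrho$. The lower bound \eqref{eq:lower} then gives the exponent along the whole sequence.

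Finally, consider $\log|\chi+(\chi^2-1)^{1/2}|/\log\varrho$, with the branch for which the modulus exceeds one. This function is bounded and harmonic on $\cD\setminus\cS$. It tends to zero at $\cS$ and to one at the boundary of $\cD$, and it equals $\alpha$ at the origin. Optional stopping identifies $\alpha$ with the stated probability.
\end{proof}

\end{document}
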